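# Proportional Fairness for Every Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional fairness (PF) compares relative changes in utility, so it depends on where utility is zero. In federated learning, a client with loss $f_i$ is given the utility $M-f_i$, and the baseline $M$ is a hyperparameter. We ask whether one model can be nearly proportionally fair for all baselines at once. For convex losses, and baselines no smaller than the largest loss, we show that the optimal approximation ratio is exactly $e/(e-1)$. No fixed Kolmogorov mean, including that of PropFair, guarantees a ratio below 2. The constant follows from an exact characterization for arbitrary sets of client-specific baselines, and a simple reweighting of PropFair converges to it. We also show that $\lceil 6/(5\delta)\rceil$ adaptively chosen PropFair models cover all common baselines within ratio $1+\delta$, whatever the number of clients and the range of utilities. This count is asymptotically optimal up to the factor $6/5$.

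## 1 Introduction

Federated learning (FL, McMahan et al., 2017) trains one model for many clients, whose interests may conflict. A well-studied way to settle the conflict is *proportional fairness* (PF, Kelly, 1997): no other model should give the clients a positive average relative gain. Zhang et al. (2023) brought PF to FL with their algorithm PropFair, and Chaudhury et al. (2022) used the same kind of objective to obtain stability against coalitions.

Relative gains need an origin, and a loss function does not supply one. PropFair therefore uses the utility $M-f_i$ and tunes the baseline $M$ on a grid. But $M$ is unlike a learning rate, because changing it changes the definition of fairness. A model certified under one baseline can be contested under another. *Can a single model be fair for every $M$?*

Exact fairness for every $M$ is impossible, while ratio 2 follows in one line from the optimality condition of PropFair (eq. 2.3). We know of no better guarantee in the literature. Our contributions are as follows:

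- *The optimal ratio.* With $n$ clients, the best guarantee is $1/(1-(1-1/n)^n)$, which increases to $e/(e-1)$. Neither a fixed separable objective nor a fixed grid of baselines improves on 2.
- *A general characterization.* For any set of client-specific baselines, one explicit sum decides which ratios can be guaranteed.
- *An algorithm.* Averaging $T$ reweighted runs of PropFair reaches the optimal ratio up to a factor $1+O(1/T)$, uniformly in $n$.
- *The cost of tuning.* To cover all common baselines within ratio $1+\delta$, the worst-case number of models needed lies between $1/\delta-\log(1+1/\delta)$ and $\lceil 6/(5\delta)\rceil$.

The paper is theoretical, and the proofs are in Appendix A.

**Notations.** There are $n\ge2$ clients with weights $p_i>0$ summing to one. Client $i$ has loss $f_i(\theta)$ at the model $\theta\in\Theta$. Vector inequalities are coordinatewise, and logarithms are natural.

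## 2 The Baseline in Fair FL Algorithms

### 2.1 The fairness gap

**Assumption 2.1 (convexity and boundedness).** The set $\Theta$ is compact and convex. Each $f_i$ is continuous and convex, satisfies $0\le f_i\le M_0$, and is smaller than $M_0$ somewhere.

We call $(\Theta,f,p,M_0)$ an *instance*. This is essentially the convex setting of Chaudhury et al. (2022). It includes random mixtures of finitely many arbitrary classifiers under the 0–1 loss.

Write $u_i(\theta)=M_0-f_i(\theta)$ and $\mathcal U=\{u(\theta):\theta\in\Theta\}$. An *offset* $c\in\mathbb R^n_+$ gives client $i$ the baseline $M_0+c_i$, and hence the utility $u_i+c_i$. A scalar $c\ge0$ stands for the common baseline $M=M_0+c$. With $u=u(\theta)$, the *gap* of $\theta$ at $c$ is

$$
\Gamma_c(\theta)=\max_{v\in\mathcal U}\sum_i p_i\frac{v_i-u_i}{u_i+c_i}
=\max_{v\in\mathcal U}\sum_i\frac{p_iv_i}{u_i+c_i}-H_c(u),
\qquad H_c(u):=\sum_i\frac{p_iu_i}{u_i+c_i}. \tag{2.1}
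$$

The gap is $+\infty$ if a denominator vanishes. PF means $\Gamma_c=0$, and we call $1+\Gamma_c$ the *ratio*, as in the approximate PF of Ebadian et al. (2022).

A ratio $\rho$ has two standard consequences. The Nash product $\prod_i(u_i+c_i)^{p_i}$ is within a factor $\rho$ of its maximum, and no coalition of weight $P$ can multiply all its members' utilities by more than $\rho/P$.

By *PropFair at $c$* we mean a solution of

$$
\max_{\theta\in\Theta}\ \sum_i p_i\log(u_i(\theta)+c_i). \tag{2.2}
$$

Concavity of the $u_i$ and first-order optimality give $\Gamma_c=0$. Subtracting this inequality at any $c'\ge c$, and using $v\ge0$, we get

$$
\Gamma_{c'}(\theta)\le\max_{v\in\mathcal U}\sum_ip_i(u_i-v_i)\Big(\frac1{u_i+c_i}-\frac1{u_i+c'_i}\Big)\le H_c(u)-H_{c'}(u)\le1. \tag{2.3}
$$

Thus PropFair at $0$ has ratio at most 2 for every offset.

**Remark.** The condition $f_i\le M_0$ cannot be dropped, even if competitors must have positive utilities at the baseline being tested. Take equal weights, $\Theta=[0,L]$ and $u=(1-\theta,L\theta)$. Positive utility at $c=0$ forces $\theta<1$. At $c=L$, the competitor $\theta'=L$ then gives ratio at least $(L+1)/4$.

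### 2.2 How much does the baseline matter?

For PropFair, the answer is determined by the range of the utilities.

**Proposition 2.2 (sensitivity of PropFair).** *Suppose $\mathcal U\subseteq[a,\kappa a]^n$ with $a>0$ and $\kappa>1$. Then PropFair at $0$ satisfies*

$$
\Gamma_c\le\left(\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\right)^2\quad\text{for all scalars }c\ge0.
$$

*For every $\kappa$, equality occurs with two clients.*

The convergence analysis of Zhang et al. (2023) assumes losses at most $M/2$. This gives $\kappa=2$ and a gap below $0.0075$ at every larger baseline. For $\kappa=100$ the gap can be about $0.27$, and it approaches 1 as utilities are allowed to approach zero.

### 2.3 Fixed objectives and fixed grids

Zhang et al. (2023) unify FedAvg, $q$-FFL, TERM and PropFair as minimizers of $\sum_ip_i\varphi(f_i)$, or equivalently of a Kolmogorov mean. Neither another $\varphi$ nor a finer grid improves on eq. 2.3.

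**Proposition 2.3 (the barrier at ratio 2).** *Fix $M_0>0$ and $\eta\in(0,1)$.*

*(a) Let $\varphi$ be convex and increasing on $[0,M_0]$, possibly infinite at $M_0$, and differentiable with $\varphi'>0$ in the interior. On some two-client instance, a minimizer of $\sum_ip_i\varphi(f_i)$ has gap at least $1-\eta$ at some scalar offset. If $\varphi$ is strictly convex, this minimizer is unique.*

*(b) Fix a finite grid of scalar offsets. On some three-client instance, there is a scalar offset at which all the PropFair models from the grid have gap at least $1-\eta$.*

Table 1 compares these limits with the results below.

**Table 1:** Worst-case gap over all common baselines $M\ge M_0$.

| Method | Gap |
|---|---|
| PropFair with $M=M_0$ | $1$ |
| Any fixed Kolmogorov mean as above | at least $1$ |
| Best PropFair model from a fixed grid | at least $1$ |
| **One optimal model** (§3) | $1/(e-1)\approx0.582$ |
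| **Best of $k$ optimal models** (§4.2) | between $(1-o(1))/k$ and $6/(5k)$ |

## 3 Adapting Proportional Fairness to Unknown Baselines

### 3.1 Dual view of the gap

Fix a nonempty set $\mathcal C\subseteq\mathbb R^n_+$ of offsets and a target gap $\delta\in(0,1]$. Define the dual weights

$$
\psi_{i,c}(u)=\frac{p_i}{(u_i+c_i)\,(\delta+H_c(u))},\qquad \psi_i(u)=\sup_{c\in\mathcal C}\psi_{i,c}(u).
$$

By eq. 2.1,

$$
\Gamma_c(\theta)\le\delta\iff\sum_i\psi_{i,c}(u(\theta))\,v_i\le1\quad\text{for all }v\in\mathcal U. \tag{3.1}
$$

A conservative way to meet all these constraints is to let each client choose the offset that maximizes its own dual weight. This leads to the quantity

$$
Z(\delta)=\sup_{u>0}\ \sum_iu_i\,\psi_i(u),
$$

which depends on $p$ and $\mathcal C$ but not on the losses. Different clients may choose incompatible offsets, yet in the worst case nothing is lost.

**Theorem 3.1 (characterization).** *Fix $p$, $\mathcal C$ and $\delta\in(0,1]$. Every instance with weights $p$ has a model with $\sup_{c\in\mathcal C}\Gamma_c\le\delta$ if and only if $Z(\delta)\le1$. If $Z(\delta)>1$, there is a counterexample with affine losses on a simplex that uses at most $n$ offsets.*

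### 3.2 What is the best possible ratio?

The sum $Z$ is controlled by the order structure of $\mathcal C$. A *chain* is a set of offsets of which any two are comparable. The common baselines form one chain.

**Theorem 3.2 (optimal ratio).**

*(a) Let $\mathcal C$ be a chain and $m=\min\{n,|\mathcal C|\}\ge2$. Every instance has a model with*

$$
1+\sup_{c\in\mathcal C}\Gamma_c\ \le\ \rho_m:=\frac1{1-(1-1/m)^m}\ <\ \frac e{e-1}.
$$

*For the set of all common baselines and each $n\ge2$, no constant smaller than $\rho_n$ holds for all $n$-client instances.*

*(b) If $\mathcal C$ is a union of $r$ chains, every instance has a model with*

$$
\sup_{c\in\mathcal C}\Gamma_c\le\frac1{r(e^{1/r}-1)}.
$$

*For each $r$, no smaller constant holds for all instances and all such $\mathcal C$.*

Two candidate values of $M$ thus cost at most a factor $4/3$, and all values together cost $e/(e-1)$. The bound in (b) tends to 1 as $r\to\infty$, so ratio 2 is optimal when the clients' baselines are unrelated.

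## 4 The Optimization Side

### 4.1 Reweighted PropFair

Algorithm 1 calls PropFair at the smallest baseline and changes only the client weights. The server computes the new weights from the $n$ current losses.

> **Algorithm 1: Reweighted PropFair**
>
> **Input:** offsets $\mathcal C$, target $\delta$, number of runs $T$, tolerance $\xi\ge0$.
>
> 1. Set $w^1=p$.
> 2. For $t=1,\dots,T$:
>    - Maximize $\sum_iw_i^t\log u_i(\theta)$ to gap $\xi$. That is, find $\theta^t$ with $u^t=u(\theta^t)>0$ and $\sum_iw_i^tv_i/u_i^t\le(1+\xi)\sum_iw_i^t$ for all $v\in\mathcal U$.
>    - Set $w_i^{t+1}=u_i^t\,\psi_i(u^t)$.
>
> **Output:** $\bar\theta=\frac1T\sum_t\theta^t$.

**Theorem 4.1 (convergence).** *If $\delta\in(0,1]$ and $Z(\delta)\le1$, then*

$$
1+\sup_{c\in\mathcal C}\Gamma_c(\bar\theta)\le(1+\delta)(1+\xi)\,\delta^{-1/T}.
$$

For common baselines we may take $\delta=1/(e-1)$. Ten exact runs then give a ratio below $1.68$, for any number of clients and any model dimension.

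The multiplier $w_i^{t+1}/p_i$ increases with $u_i^t$, so the correction favors the *better-off* clients. At larger baselines, the losses of low-utility clients count for less in relative terms and no longer cancel what the others could gain.

### 4.2 How many baselines must be tried?

To reach smaller gaps we must keep several models. Eq. 2.3 shows how far the baseline can move before the current model needs replacing.

> **Algorithm 2: Adaptive baseline search**
>
> **Input:** target $\delta\in(0,1)$. Set $c_0=0$. For $j=0,1,\dots$:
>
> 1. Compute PropFair at $c_j$, with model $\theta^j$ and utilities $u^j$.
> 2. If $H_{c_j}(u^j)\le\delta$, stop and output $\theta^0,\dots,\theta^j$.
> 3. Otherwise choose $c_{j+1}>c_j$ with $H_{c_{j+1}}(u^j)=H_{c_j}(u^j)-\delta$.

Each change of baseline lowers $H$ by $\delta$, but retraining can raise it again. The next lemma shows that retraining undoes at most a sixth of the progress.

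**Lemma 4.2 (progress).** *Let $u$ and $u'$ be the utility vectors of PropFair at scalar offsets $c<c'$. Then*

$$
H_c(u)-H_{c'}(u')\ge\tfrac56\big(H_c(u)-H_{c'}(u)\big).
$$

**Theorem 4.3 (covering all baselines).** *Let $\delta\in(0,1)$. Algorithm 2 stops after at most $\lceil6/(5\delta)\rceil$ runs, and for every scalar $c\ge0$ one of its models has $\Gamma_c\le\delta$. Conversely, on some instance with equal weights, every set of models with this covering property has at least $1/\delta-\log(1+1/\delta)$ elements.*

For a gap of 10%, twelve runs always suffice and eight models can be necessary.

## 5 Related Work

The closest works are Zhang et al. (2023) and Chaudhury et al. (2022), whose guarantees concern the baseline used in training. FedHV (Dehghanpour et al., 2026) applies the same objective to tasks, with a reference point that is calibrated and then frozen. In bargaining theory, uncertain disagreement points have been studied axiomatically (Chun and Thomson, 1990; Bossert and Peters, 2002).

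Simultaneous guarantees are known for other families of criteria. Goel and Meyerson (2006) obtain logarithmic factors for symmetric concave objectives. Ebadian et al. (2022) show that the optimal PF ratio is logarithmic in the number of alternatives when only rankings are known. Kim et al. (2025) cover the power means with $O(\delta^{-1}\log\kappa)$ policies, also by an adaptive sweep. Our bounds for baselines depend on neither the number of alternatives nor $\kappa$.

Several tools are borrowed. The sum of coordinatewise suprema in $Z$ is modeled on the Shtarkov sum (Shtarkov, 1987) and on total sensitivity (Langberg and Schulman, 2010). The use of log-convexity, averaging and telescoping in Theorem 4.1 follows the John ellipsoid algorithm of Cohen et al. (2019). The penalization in the proof of Theorem 3.1 is a simple form of the variational principle of Ekeland (1974).

## 6 Conclusions

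One model can be proportionally fair within $e/(e-1)$ for every common baseline above the largest loss, and this constant is optimal. For ratio $1+\delta$, the number of models needed is $\Theta(1/\delta)$. Its leading constant lies between $1$ and $6/5$, and we have not determined it. Our hard instances for these results use widely spread utilities, and the optimal ratio for each bounded range $\kappa$ also remains open.

## Broader Impact Statement

These guarantees reduce the influence that the choice of baseline has on a fairness claim. They concern client utilities and say nothing about groups within a client. For nonconvex models they apply to mixtures, and need not hold for a single network.

## A Proofs

We use two observations repeatedly. First, $H_c$ is concave and nondecreasing on $\{u\ge0:u+c>0\}$. Since

$$
-\log\psi_{i,c}=\log(u_i+c_i)+\log(\delta+H_c)-\log p_i,
$$

each $\psi_{i,c}$ is nonincreasing and log-convex there, and hence convex.

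Second, the *simplex instance* with scales $a_i\in(0,M_0]$ has $\Theta=\{x\ge0:\sum_ix_i=1\}$ and $u_i(x)=a_ix_i$. Using vertex $i$ as the competitor gives, for scalar $c$,

$$
\Gamma_c(x)\ge\frac{p_ia_i}{a_ix_i+c}-H_c(u(x)). \tag{A.1}
$$

### A.1 Proof of Proposition 2.2

Scale so that $a=1$, and put $\tau=\tanh^2(\tfrac18\log\kappa)$, which is the claimed bound. Fix $v\in\mathcal U$ and $c>0$. Let $g_i=v_i/u_i-1$ and $\gamma_i=u_i/(u_i+c)$. We know that $\sum_ip_ig_i\le0$, and must show that $\sum_ip_i\gamma_ig_i\le\tau$.

We may assume that some $g_j$ is positive. Shrink the negative $g_i$ by a common factor until $\sum_ip_ig_i=0$, which only increases the sum to be bounded. From now on, $i$ indexes negative entries and $j$ positive entries. Put

$$
G=\sum_ip_i|g_i|=\sum_jp_jg_j,\qquad \pi_{ij}=p_i|g_i|\,p_jg_j/G.
$$

The sum to be bounded equals $\sum_{i,j}\pi_{ij}(\gamma_j-\gamma_i)$, and $\sum_{i,j}\pi_{ij}(1/|g_i|+1/g_j)\le1$. So it suffices to prove

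$$
\gamma_j-\gamma_i\le\tau\,(1/|g_i|+1/g_j)\quad\text{whenever }u_j>u_i. \tag{A.2}
$$

Write $u_i=e^s$ and $u_j=\kappa e^{-t}$, where $s,t>0$. Then $|g_i|\le1-e^{-s}$ and $g_j\le e^t-1$. By convexity of $\coth$,

$$
\frac1{|g_i|}+\frac1{g_j}\ge\frac12\coth\frac s2+\frac12\coth\frac t2\ge\coth\frac{s+t}4 .
$$

Also,

$$
\gamma_j-\gamma_i=\frac{c(u_j-u_i)}{(u_i+c)(u_j+c)}\le\frac{u_j-u_i}{(\sqrt{u_i}+\sqrt{u_j})^2}=\tanh\frac{\log\kappa-s-t}4 .
$$

Since $\tanh$ is log-concave on $(0,\infty)$, we have $\tanh\frac{s+t}4\tanh\frac{\log\kappa-s-t}4\le\tau$. This proves eq. A.2.

For equality, let $q=\kappa^{1/4}$ and $p=(q,1)/(q+1)$. Let $\mathcal U$ be the segment from $u=(q,q^3)$ to $v=(1,q^4)$. Then $\sum_ip_i(v_i-u_i)/u_i=0$, so $u$ is the PropFair solution at $0$. At $c=q^2$, the competitor $v$ gives gap $(q-1)^2/(q+1)^2$. ∎

### A.2 Proof of Proposition 2.3

**Part (a).** The function $\omega(t)=t\varphi'(M_0-t)$ is positive and continuous on $(0,M_0)$. Given $p$ and $t_1,t_2$, set

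$$
x_i=\frac{p_i\omega(t_i)}{p_1\omega(t_1)+p_2\omega(t_2)},\qquad a_i=\frac{t_i}{x_i}.
$$

In this simplex instance, the two partial derivatives of the objective at $x$ are $-p_i\omega(t_i)/x_i$. They are equal, so $x$ is a minimizer. It is unique under strict convexity.

Choose $s_k\downarrow0$ with $s_{k+1}/s_k\to0$ and $\omega(s_k)\to\ell\in[0,\infty]$.

If $0<\ell<\infty$, take $(t_1,t_2)=(s_{k+1},s_k)$, $p_2=\eta/2$ and $c=\sqrt{t_1t_2}$. Then $x\to p$ and $H_c\to p_2$, so the right side of eq. A.1 for $i=2$ tends to $1-\eta/2$.

If $\ell\in\{0,\infty\}$, the intermediate value theorem gives arbitrarily small $t_1,t_2$ with $\omega(t_2)=3\omega(t_1)$. With equal weights, $x_1=1/4$, and eq. A.1 gives $\Gamma_0\ge1$.

In both cases the $x_i$ stay bounded away from zero, so eventually $a_i\le M_0$.

**Part (b).** Take the simplex instance with $p=(1-\eta/2,\eta/4,\eta/4)$ and $a=(L^{-4},L^{-2},L^{-1})$. Test at $c=L^{-3}$ and let $L\to\infty$.

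PropFair at $0$ returns $x=p$, for which the right side of eq. A.1 with $i=2$ tends to $1-\eta/2$.

At a fixed offset $b>0$, the partial derivatives of eq. 2.2 are $p_ia_i/(a_ix_i+b)$. For large $L$ the third is the largest everywhere, so PropFair returns $(0,0,1)$. By eq. A.1, its gap at $c$ is at least $p_2L-1$. Since the grid is finite, one $L$ works for all its points. ∎

### A.3 Proof of Theorem 4.1

For every $t$ we have $\sum_iw_i^t\le1$, because $Z(\delta)\le1$. We also have $0<w_i^t\le p_i/\delta$.

Let $\bar u=u(\bar\theta)$. Concavity gives $\bar u\ge\frac1T\sum_tu^t$. For $c\in\mathcal C$, monotonicity and log-convexity yield

$$
\psi_{i,c}(\bar u)\le\prod_{t=1}^T\psi_i(u^t)^{1/T}
=\Big(\frac{w_i^{T+1}}{w_i^1}\Big)^{1/T}\prod_{t=1}^T\Big(\frac{w_i^t}{u_i^t}\Big)^{1/T}
\le\frac{\delta^{-1/T}}T\sum_{t=1}^T\frac{w_i^t}{u_i^t}.
$$

The equality uses $\psi_i(u^t)=w_i^{t+1}/u_i^t$, and the last step uses AM–GM.

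Multiply by $v_i$ and sum over $i$. The guarantee for each run gives

$$
\sum_i\psi_{i,c}(\bar u)\,v_i\le\beta:=(1+\xi)\delta^{-1/T}\quad\text{for all }v\in\mathcal U.
$$

Since $\beta\ge1$ and $H_c\le1$, we conclude that

$$
1+\Gamma_c(\bar\theta)\le1+\beta\delta+(\beta-1)H_c(\bar u)\le\beta(1+\delta).\qquad∎
$$

### A.4 Proof of Theorem 3.1

**Part I: sufficiency.** Averaging shows that some model has $u>0$, so each step of Algorithm 1 has an exact solution. Apply Theorem 4.1 with $\xi=0$, let $T\to\infty$, and take a limit point of the outputs.

For each $c\in\mathcal C$, the inequality $1+\Gamma_c\ge p_i(\max_\Theta u_i)/(u_i+c_i)$ keeps the denominators away from zero. Hence the bound passes to the limit, giving $\Gamma_c\le\delta$.

**Part II: a nearly stationary point.** Suppose $Z(\delta)>1$. Choose $u^0>0$ and $c^1,\dots,c^n\in\mathcal C$ such that $S(u^0)>1$, where

$$
S=\sum_i\sigma_i,\qquad\sigma_i(u)=u_i\psi_{i,c^i}(u)\in(0,1).
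$$

Let $D_j=u_j\,\partial/\partial u_j$. Then

$$
D_j\log\sigma_i=\mathbf 1_{i=j}\frac{c_i^i}{u_i+c_i^i}-\frac{p_ju_jc_j^i}{(u_j+c_j^i)^2(\delta+H_{c^i}(u))}.
$$

Both terms lie in $[0,1]$, so $|D_j\sigma_i|\le\sigma_i$.

For $\eta>0$, let $u^\eta$ maximize $S(u)-\eta\|\log u-\log u^0\|_2^2$ over $u>0$. A maximizer exists because $S$ is continuous and $0<S<n$. We have $S(u^\eta)\ge S(u^0)$, and the penalty at $u^\eta$ is at most $n$. Stationarity therefore gives $|D_jS(u^\eta)|\le2\sqrt{n\eta}$.

Put $y_i=\sigma_i(u^\eta)$, and pass to a sequence $\eta\to0$ along which $y\to\bar y$. Let $I=\{i:\bar y_i>0\}$, so that $\sum_{i\in I}\bar y_i\ge S(u^0)>1$. For $j\in I$, define

$$
\zeta_j=\frac1{y_j}\sum_{i\in I}D_j\sigma_i(u^\eta).
$$

Then $|\zeta_j|\le\big(2\sqrt{n\eta}+\sum_{i\notin I}y_i\big)/y_j\to0$.

**Part III: the hard instance.** Let $\Theta$ be the simplex in $\mathbb R^I$. For $i\in I$, set $u_i(x)=a_ix_i$ with $a_i=u_i^\eta/y_i$. For $i\notin I$, set $u_i(x)=u_i^\eta$. Take $M_0$ to be the largest utility.

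Extend these formulas to all $x\in\mathbb R_+^I$, and regard $y$ as a vector in $\mathbb R^I$. Then $u(y)=u^\eta$. Consider the convex function

$$
g(x)=\sum_{i\in I}y_ia_i\,\psi_{i,c^i}(u(x)),
$$

defined where all denominators are positive. For $x>0$ it equals $\sum_{i\in I}y_i\sigma_i(u(x))/x_i$. Hence $g(y)=\sum_{i\in I}y_i$ and $\partial_jg(y)=\zeta_j-1$.

Suppose $x\in\Theta$ has gap at most $\delta$ at every $c^i$. Applying eq. 3.1 at $c^i$ to vertex $i$ gives $a_i\psi_{i,c^i}(u(x))\le1$ for $i\in I$. Thus $g(x)\le g(y)$. But convexity gives

$$
g(x)-g(y)\ge\sum_{j\in I}(\zeta_j-1)(x_j-y_j)\ge\sum_{j\in I}y_j-1-(n+1)\max_{j\in I}|\zeta_j|.
$$

The right side is positive for small $\eta$ in our sequence, a contradiction. ∎

### A.5 Proof of Theorem 3.2

By Theorem 3.1, it suffices to estimate $Z$.

**Part I: upper bounds.** Fix $u>0$ and an offset $c^i\in\mathcal C$ for each client. Consider any set $J$ of clients whose offsets lie in one chain. List their distinct offsets as $b^1\ge\dots\ge b^k$, and define

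$$
q_l=\sum_{i\in J:\,c^i=b^l}\frac{p_iu_i}{u_i+b_i^l},\qquad Q_l=q_1+\dots+q_l,\qquad Q=Q_k\le\sum_{i\in J}p_i.
$$

Lowering an offset can only increase each term of $H$, so $H_{b^l}(u)\ge Q_l$. For any $m\ge k$, pad the list with $q_l=0$. Then AM–GM and $1-e^{-t}\le t$ give

$$
\sum_{i\in J}u_i\psi_{i,c^i}(u)\le\sum_{l=1}^m\Big(1-\frac{\delta+Q_{l-1}}{\delta+Q_l}\Big)
\le m\Big[1-\Big(\frac\delta{\delta+Q}\Big)^{1/m}\Big]\le\log\Big(1+\frac Q\delta\Big). \tag{A.3}
$$

For (a), let $J$ contain all clients and take $\delta=\rho_m-1$. Then $Q\le1$ and $\delta/(1+\delta)=(1-1/m)^m$, so the second inequality in eq. A.3 gives $Z(\delta)\le1$.

For (b), split the clients into $r$ sets according to the chain containing their offset. The corresponding values of $Q$ sum to at most one. Eq. A.3 and concavity of the logarithm give $Z(\delta)\le r\log(1+1/(r\delta))$, which equals 1 at the stated $\delta$.

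**Part II: lower bounds.** For (a), let $0<\delta<\rho_n-1$. Define $P_i$ by $\delta+P_i=\delta(1+1/\delta)^{i/n}$, and put $p_i=P_i-P_{i-1}$. Take $u_i=L^{-2i}$ and scalar offsets $c^i=L^{-2i-1}$.

As $L\to\infty$, the fraction $u_j/(u_j+c^i)$ tends to 1 for $j\le i$ and to 0 otherwise. Therefore

$$
Z(\delta)\ge\sum_i\frac{p_i}{\delta+P_i}=n\Big[1-\Big(\frac\delta{1+\delta}\Big)^{1/n}\Big]>1.
$$

For (b), take $r$ groups of $N$ clients, all with equal weight. Chain $l$ consists of the vectors that take a common value in $[0,1]$ on group $l$ and equal 1 elsewhere. Give the $i$-th client of each group utility $L^{-2i}$, and choose for it the value $L^{-2i-1}$ in its group's chain. Letting $L\to\infty$ gives

$$
Z(\delta)\ge r\sum_{i=1}^N\frac1{rN\delta+i}.
$$

As $N\to\infty$ this tends to $r\log(1+1/(r\delta))$, which exceeds 1 for every $\delta$ below the stated value. ∎

### A.6 Proof of Lemma 4.2

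We prove an inequality for each client and drop the index. Put

$$
h=c'-c,\quad\Delta=u'-u,\quad X=u+c,\quad Y=u'+c',\quad\gamma=\frac u{u+c'},
$$

$$
A=\frac uX-\gamma,\qquad B=\frac uX-\frac{u'}Y,\qquad D=\frac\Delta X-\frac\Delta Y.
$$

Adding the PF inequalities of the two models, each tested against the other, gives $\sum_ip_iD_i\le0$. It therefore suffices to prove

$$
A\le\tfrac65B+\alpha D,\qquad\text{where }\alpha=\tfrac15+\tfrac{6c}{5h}
$$

is the same for all clients. Direct calculation gives

$$
XYA=hu+h\gamma\Delta,\qquad XYB=hu-c\Delta,\qquad XYD=\Delta(\Delta+h).
$$

Consequently,

$$
XY\big(\tfrac65B+\alpha D-A\big)=\tfrac15hu+h\big(\tfrac15-\gamma\big)\Delta+\alpha\Delta^2. \tag{A.4}
$$

If $\Delta\le0$, the right side equals $\frac15hu'-h\gamma\Delta+\alpha\Delta^2\ge0$. If $\Delta>0$ and $\gamma\le\frac15$, every term in eq. A.4 is nonnegative.

In the remaining case, $(\gamma-\frac15)(1-\gamma)\le\frac4{25}$, so $(\gamma-\frac15)^2\le\frac4{25}\cdot\frac\gamma{1-\gamma}$. Also $u=c'\gamma/(1-\gamma)\ge h\gamma/(1-\gamma)$. Using $\alpha\ge\frac15$ and AM–GM,

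$$
\tfrac15hu+\alpha\Delta^2\ge\tfrac25\Delta\sqrt{hu}\ge\tfrac25h\Delta\sqrt{\frac\gamma{1-\gamma}}\ge h\Delta\big(\gamma-\tfrac15\big).
$$

So eq. A.4 is nonnegative in all cases. ∎

### A.7 Proof of Theorem 4.3

**Part I: upper bound.** Step 3 is well defined because $H_c(u^j)$ decreases continuously to zero in $c$. By eq. 2.3, $\theta^j$ has gap at most $\delta$ on $[c_j,c_{j+1}]$. The last model has gap at most $\delta$ at all remaining offsets.

We have $H_0(u^0)=1$, and by Lemma 4.2 each iteration lowers $H_{c_j}(u^j)$ by at least $5\delta/6$. If run $j\ge1$ takes place, then

$$
\delta<H_{c_{j-1}}(u^{j-1})\le1-\tfrac56(j-1)\delta.
$$

Hence $j+1<6/(5\delta)+4/5$, and so $j+1\le\lceil6/(5\delta)\rceil$.

**Part II: lower bound.** Take the simplex instance with $p_i=1/n$, $L=n^2$ and $a_i=L^{-2i}$. Put $N=n(\delta+1/L)$. For $m=1,\dots,n$, let $b_m=L^{-2m-1}$, and say that $x$ *serves* $m$ if $\Gamma_{b_m}(x)\le\delta$.

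For every model, $H_{b_m}\le m/n+1/L$. Also $b_m/a_i\le1/L$ for $i\le m$. By eq. A.1, a model that serves $m$ therefore satisfies

$$
x_i+\frac1L\ge\frac1{N+m}\quad\text{for all }i\le m.
$$

Suppose $x$ serves $m_1<\dots<m_s$, and set $m_0=0$. Use the inequality for $m_l$ on the indices $m_{l-1}<i\le m_l$. Summation by parts gives

$$
1+\frac nL\ge\sum_{l=1}^s\frac{m_l-m_{l-1}}{N+m_l}
=\frac{m_s}{N+m_s}+\sum_{l<s}\frac{m_l(m_{l+1}-m_l)}{(N+m_l)(N+m_{l+1})}.
$$

Multiply by $N+m_s$, and use $m_{l+1}-m_l\ge1$ and $m_{l+1}\le m_s$. Adding the term $m_s/(N+m_s)\le1$ then yields

$$
\sum_{l=1}^s\frac{m_l}{N+m_l}\le N+1+\frac{n(N+n)}L\le N+4.
$$

If $k$ models together serve every $m$, it follows that

$$
k(N+4)\ge\sum_{m=1}^n\frac m{N+m}\ge n-N\log\Big(1+\frac nN\Big).
$$

As $n\to\infty$ we have $N/n\to\delta$, so the resulting lower bound on $k$ tends to $1/\delta-\log(1+1/\delta)$. Since $k$ is an integer, it is at least this limit for all sufficiently large $n$. ∎
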